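# Rates for density estimators of weakly dependent time series: a proof by independent blocks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $(X_i)_{i\in\mathbb Z}$ be random vectors of $\mathbb R^d$, not necessarily stationary, which share a bounded density $f$. Given kernels $K_m$, we estimate $f$ by
$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_{m_n}(x,X_i).\tag{1}$$
For independent observations and a density of regularity $\rho>0$, a good choice of $m_n$ gives
$$\|\hat f_n(x)-f(x)\|_q=O\big(n^{-\rho/(2\rho+d)}\big)\tag{2}$$
at each point, and this is the minimax rate (see [Tsy04]). The main theorem of Ragache & Wintenberger [RW06, Theorem 1] extends (2) to two kinds of dependence:

- the $\eta$-dependence of Doukhan & Louhichi [DL99];
- the $\tilde\phi$-dependence of Dedecker & Prieur [DP05].

Its proof rests on the moment inequality of [DL99], which expands an even moment over ordered tuples of times. One must then bound covariances of products of several variables in two ways, and balance the bounds at each order. The later exponential inequalities of Kallabis & Neumann [KN06] and Doukhan & Neumann [DN07] rest on cumulant expansions.

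We give a proof without any expansion. We cut the sample into blocks and show that the characteristic function of the sum of alternate blocks nearly factorizes. By Fourier inversion, this sum inherits Bernstein's inequality from the independent case, up to a small error. The only moment we estimate directly is the variance. A single computation then covers all real exponents $q$ and both types of decay, under weaker conditions than in [RW06].

Several ingredients are borrowed. Factorizing characteristic functions over blocks is a classical route to central limit theorems (see [Ibr62], and [BDLR08] for weak dependence). Rio [Rio00] and Dedecker & Prieur [DP04] obtain tail bounds from blocks whose length depends on the deviation; they use couplings, which the definition of $\eta$-dependence does not provide. Dyadic splitting is applied to Laplace transforms in [MPR11]. The observation that drives our proof is that, under $\eta$-dependence, separating the blocks by repeated halving costs a factor $\log n$, whereas removing them one at a time costs their number.

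One case of the theorem needs a correction. For $\eta$-dependent dynamical systems, (2) can fail at a given point, and we give an example. In that case we prove (2) at almost every point. In all the other cases we prove it at every point.

Section 2 contains the assumptions and the results, Section 3 the examples, and Section 4 the proofs. The main theorem uses only Lemmas 1 and 2.

## 2 Main results

### 2.1 Weak dependence

Fix a norm on $\mathbb R^d$. Lipschitz constants on $(\mathbb R^d)^u$ refer to the distance $\sum_j\|x_j-y_j\|$. Let
$$U=H(X_{i_1},\dots,X_{i_u}),\qquad V=G(X_{j_1},\dots,X_{j_{u'}}),$$
where $i_1<\dots<i_u<j_1<\dots<j_{u'}$ and $j_1-i_u\ge r\ge1$. We use the two notions of dependence only through their covariance inequalities.

- **$\eta$-dependence.** If $H$ and $G$ are Lipschitz and bounded by $1$, then
$$|\mathrm{cov}(U,V)|\le(u\,\mathrm{Lip}\,H+u'\,\mathrm{Lip}\,G)\,\eta_r.\tag{3}$$
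- **$\tilde\phi$-dependence.** If $H$ is bounded and measurable, and $G$ is bounded and Lipschitz, then
$$|\mathrm{cov}(U,V)|\le \mathbb E|U|\;u'\,\mathrm{Lip}\,G\;\tilde\phi(r).\tag{4}$$

Note that (4) implies (3) with $\eta_r=\tilde\phi(r)$. For complex functions we put $\mathrm{cov}(U,V)=\mathbb EUV-\mathbb EU\,\mathbb EV$, and both inequalities hold with an extra factor $4$.

### 2.2 Notations and definitions

We keep the labels of [RW06].

- [H1], resp. [H1']: $\eta_r$, resp. $\tilde\phi(r)$, is $O(e^{-\alpha r^b})$ with $\alpha,b>0$ (geometric case).
- [H2], resp. [H2']: $\eta_r$, resp. $\tilde\phi(r)$, is $O(r^{-a})$ with $a>1$ (Riemannian case).
- [H3]: the $X_i$ have the same bounded density $f$. This is assumed throughout.
- [H4]: the pairs $(X_j,X_k)$, $j\ne k$, have uniformly bounded densities.
- [H5]: $d=1$ and $X_{k+1}=F(X_k)$, where $F$ maps a compact set into itself and preserves the law of $X_0$. The iterates $F^k$ have one-sided limits at interior points, and the points $x$ such that $F^k(x^+)=x$ or $F^k(x^-)=x$ for some $k\ge1$ form a null set.

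The kernels satisfy the following conditions.

- (a) $K_m(x,\cdot)$ vanishes outside the ball $B(x,h)$, where $h=c_0m^{-1/d}$.
- (b) $K_m$ is Lipschitz in each variable, with constant $O(m^{1+1/d})$.
- (c) $\int K_m(x,y)\,dy=1$.
- (d) $\mathbb E\hat f_n(x)-f(x)=O(m_n^{-\rho/d})$, uniformly on compact sets.

We distinguish three cases:

- (i) the sequence is $\tilde\phi$-dependent;
- (ii) it is $\eta$-dependent and satisfies [H4];
- (iii) it is $\eta$-dependent and stationary, as happens under [H5].

We put $\kappa=1$ under $\tilde\phi$-dependence and $\kappa=d+1$ under $\eta$-dependence. The centre of the ball in (a) matters only in case (iii); elsewhere a bound on the diameter of the support is enough.

### 2.3 Results

**Theorem 1 ($\mathbb L^q$-convergence).** *Let $m_n\asymp n^{d/(2\rho+d)}$. The following holds for every $x$ in cases (i) and (ii), and for Lebesgue-almost every $x$ in case (iii).*

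- ***Geometric case.*** *Under [H1] or [H1'], (2) holds for all $q>0$.*
- ***Riemannian case.*** *Under [H2] or [H2'] with*
$$a>1+\frac{\kappa}{\min(d,\rho)},\tag{5}$$
*(2) holds for all $0<q<a+1$.*

We add two complements on uniform convergence. Fix $M>0$ and put $D_n=\sup_{\|x\|\le M}|\hat f_n(x)-f(x)|$.

**Theorem 2 (Uniform rates, geometric decays).** *Assume [H1] or [H1']. Put $\ell_n=1$ in cases (i) and (ii), and $\ell_n=\log^{1/b}n$ otherwise. If $m_n\asymp(n/(\ell_n\log n))^{d/(2\rho+d)}$, then*
$$D_n=O\big((\ell_n\log n/n)^{\rho/(2\rho+d)}\big)$$
*almost surely and in every $\mathbb L^q$, $q<\infty$.*

**Theorem 3 (Uniform rates, Riemannian decays).** *In case (i) or (ii), assume Riemannian decay with $a>1+(d+1)/\min(d,\rho)$. Let $0<\beta<1/(2\rho+d)$ and $m_n\asymp n^{\beta d}$. Then $D_n=O(n^{-\beta\rho})$ in $\mathbb L^q$ for $q<a+1$. This also holds almost surely if $\beta\Gamma<a-1$, where $\Gamma=1+(a+1)(d+\rho)$.*

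**Remarks.**

- Theorem 1 of [RW06] assumes [H4] or [H5]. In the Riemannian case it requires $a>\max(1+2/d+(d+1)/\rho,\,2+1/d)$ for $\eta$, and $a>1+2/d+1/\rho$ for $\tilde\phi$. Each condition implies (5). Its range of moments is $q\le q_0=2\lceil(a-1)/2\rceil$, and $q_0<a+1$. Our Theorem 1 therefore contains it, apart from the null set in case (iii), which cannot be removed (Section 3.2).
- Theorem 2 contains Theorem 2 of [RW06], where the logarithm has the power $2+2/b$. Under [H1] and [H4] the improved rate also follows from the inequality of [DN07].
- Theorem 3 of [RW06] assumes $a\ge4$ and $\rho>2d$. In cases (i) and (ii), we recover its rate in the mean by taking $\beta=1/(d+2\rho+2d/(q_0+d))$. We recover the almost sure rate announced in the introduction of [RW06] by taking $\beta=(q_0-2)/(2\rho q_0+d(q_0+2))$. (The exponent printed in their theorem is different, and beats the minimax rate for large $a$.) We do not treat uniform rates under [H2] with [H5].

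## 3 Models, applications and extensions

### 3.1 Examples of weakly dependent time series

The two-sided moving averages and bilinear models of [RW06, Section 3.1] fall under case (ii) with $d=1$. Condition (5) then reads $a>\max(3,1+2/\rho)$, in place of $a>3+2/\rho$.

The expanding maps of [RW06, Section 3.2] satisfy [H1'] after reversal of time (see [DP05]), and this reversal leaves (1) unchanged. They fall under case (i), so (2) holds at every point, periodic or not.

### 3.2 A dynamical system with an exceptional point

This example is not used in Section 4.

**Proposition.** *There are a process satisfying [H1], [H3] and [H5], and kernels satisfying (a)–(d) with $d=\rho=1$, such that (2) fails for $x=0$ and $q=2$, whatever the sequence $m_n$.*

*Proof.* **The process.** Let $(A_k)$ be the stationary Markov chain on $\mathbb N$ which jumps from $j$ to $0$ with probability $\lambda_j=(j+4)^{-1/2}$, and to $j+1$ otherwise. Its invariant law satisfies $\pi_{j+1}=(1-\lambda_j)\pi_j$. Let $\omega_k=0$ if $A_k>0$, and let $\omega_k$ be an independent fair sign if $A_k=0$.

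Write $\delta_r$ for any bound of the form $Ce^{-c\sqrt r}$. We have $\mathbb P(A_0>r)\le\delta_r$. If $A_0\le r$, each of the next $r$ steps goes to $0$ with conditional probability between $\lambda_{2r}$ and $1/2$. Since $(1-\lambda_{2r})^r\le\delta_r$, this has two consequences.

- Each value of $(\omega_1,\dots,\omega_r)$ has probability in $(0,\delta_r]$.
- Two stationary copies, independent up to time $0$ and then driven by the same uniform variables and signs, merge by time $r$ except with probability $\delta_r$. Hence $(\omega_k)$ is $\beta$-mixing at rate $\delta_r$.

So $U_k=\sum_{j\ge0}3^{-j-1}\omega_{k+j}$ has a symmetric law without atoms, whose support is $[-\frac12,\frac12]$. Let $\Phi$ be the odd increasing homeomorphism onto $[-1,1]$ for which $X_k=\Phi(U_k)$ has density $f(x)=(1-|x|)_+$. Then $X_{k+1}=F(X_k)$ almost surely, with $F$ conjugate to $u\mapsto3u \bmod 1$, and [H5] holds.

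An interval of $[-1,1]$ of probability $p$ has length $O(\sqrt p)$. Thus $X_k$ is within $\delta_r$ of a function of $\omega_k,\dots,\omega_{k+\lfloor r/2\rfloor}$. Making this replacement in $U$ changes the covariance in (3) by at most $u\,\mathrm{Lip}\,H\,\delta_r$. By mixing, what remains is at most $u'\,\mathrm{Lip}\,G\,\delta_r$, because $V$ oscillates by at most $2u'\,\mathrm{Lip}\,G$. So [H1] holds with $b=1/2$.

**The estimator.** Take $K_m(x,y)=m(1-m|x-y|)_+$ and $h=1/m_n$. The bias at $0$ has modulus at least $\min(1,h)/3$, so (2) would force $h=O(n^{-1/3})$. Assume this bound, and put $g(y)=(1-|y|/h)_+$ and $c_r=\mathrm{cov}(g(X_0),g(X_r))$.

The event $\{\omega_0=\dots=\omega_{k-1}=0\}$ is almost surely of the form $\{|X_0|\le x_k\}$. Its probability $P_k=\sum_{j\ge k}\pi_j$ satisfies $P_{k+1}\sim P_k\sim2x_k$. For the least $k$ with $x_k\le h/2$, we thus have $P_{k+r}\sim h$ for each fixed $r$. If $\omega_0=\dots=\omega_{k+r-1}=0$, both $g(X_0)$ and $g(X_r)$ are at least $1/2$. Hence
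$$c_r\ge P_{k+r}/4-h^2\sim h/4 .$$
Moreover $c_r\ge-\min(h^2,2\eta_r/h)\ge-h(2\eta_r)^{1/3}$ for $r\ge1$, and $\sum_r\eta_r^{1/3}<\infty$. Fatou's lemma gives
$$nh\,\mathrm{Var}\,\hat f_n(0)=\sum_{|r|<n}\Big(1-\frac{|r|}n\Big)\frac{c_{|r|}}h\longrightarrow\infty .$$
Therefore $n^{2/3}\,\mathrm{Var}\,\hat f_n(0)\to\infty$, and (2) fails. ∎

## 4 Proof of the Theorems

The bias is given by (d), so only the fluctuation has to be studied. Write $m=m_n$ and $B=B(x,h)$, with $h\le1$. By (a) and (b), there is a constant $c_1$ such that $g=K_m(x,\cdot)/(c_1m)$ satisfies
$$|g|\le\mathbf 1_B,\qquad \mathrm{Lip}\,g\le1/h,\qquad\mathbb E|g(X_i)|\le Ch^d,$$
and is also $1/h$-Lipschitz in $x$. For an interval $I\subset\{1,\dots,n\}$, put
$$S_I=S_I(x)=\sum_{i\in I}\big(g(X_i)-\mathbb Eg(X_i)\big),\qquad S=S_{\{1,\dots,n\}},\qquad \bar S=\sup_{\|x\|\le M}|S(x)|.$$
Then
$$\hat f_n(x)-f(x)=\frac{c_1m}{n}\,S+O(h^\rho).\tag{6}$$
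The constants $C,c>0$ never depend on $n$, $h$, $I$, or on the parameters $y$, $z$, $L$ below.

**Lemma 1 (Variance).** *Assume [H2] or [H2'] with $a>1+\kappa/d$. In cases (i) and (ii), $\mathbb ES_I^2\le Ch^d|I|$ uniformly in $x$. In case (iii) this holds for almost every $x$, with $C$ depending on $x$.*

**Lemma 2 (Probability inequality).** *Assume [H2] or [H2'], and $\mathbb ES_I^2\le v|I|$ for all $I$. For $n\ge2$, $y\ge1$ and every integer $1\le L\le y$,*
$$\mathbb P(|S|\ge4y)\le4\exp\Big(-\frac{y^2}{2nv+2Ly}\Big)+C\,\frac{h^{d-\kappa}\,n\log n}{L^{a+1}},$$
*where $C$ does not depend on $x$.*

The last lemma serves only for Theorem 3.

**Lemma 3 (Uniform fluctuation).** *Assume [H2] or [H2'], $h\ge1/n$, and $\mathbb ES_I(x)^2\le v|I|$ for all $I$ and $x$, with $nv\ge1$. Fix $\varepsilon>0$. For large $n$ and all $y\ge n^\varepsilon\sqrt{nv}$,*
$$\mathbb P(\bar S>n^\varepsilon y)\le n^{1+3\varepsilon}h^{-1}y^{-a-1}.$$

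### Proof of the lemmas

*Proof of Lemma 1.* Choose $s$ with $1/d<s<(a-1)/\kappa$ and put $\epsilon_r=r^{-s}$. Then $w_r=\epsilon_r^d+\epsilon_r^{-\kappa}r^{-a}$ is summable. We need upper bounds for $c_{i,r}=\mathrm{cov}(g(X_i),g(X_{i+r}))$.

Clearly $c_{i,0}\le Ch^d$. If $\epsilon_r<h$, then (3) or (4) gives $c_{i,r}\le Ch^{d-\kappa}r^{-a}\le Ch^dw_r$. For the other lags we use
$$c_{i,r}\le p_{i,r}:=\mathbb P(X_i\in B,\ X_{i+r}\in B).$$
It remains to show that $\sum_{r:\,\epsilon_r\ge h}p_{i,r}\le Ch^d$. Let $\chi_{z,\epsilon}$ be a $1/\epsilon$-Lipschitz function lying between the indicators of $B(z,\epsilon)$ and $B(z,2\epsilon)$.

- **Case (i).** By (4), $p_{i,r}\le\mathbb E\,\mathbf 1_B(X_i)\chi_{x,\epsilon_r}(X_{i+r})\le Ch^d(\epsilon_r^d+\epsilon_r^{-1}r^{-a})=Ch^dw_r$.
- **Case (ii).** By [H4], $p_{i,r}\le Ch^{2d}\le Ch^dw_r$.
- **Case (iii).** The sum is at most $\nu(B)$, where $\nu$ is the measure
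$$\nu(A)=\sum_{r\ge1}\mathbb P\big(X_0\in A,\ \|X_r-X_0\|\le2\epsilon_r\big).$$
Cover a bounded set $A$ by $C\epsilon_r^{-d}$ balls $B(z,\epsilon_r)$. By (3), each ball contributes to the $r$-th term at most
$$\mathbb E\,\chi_{z,3\epsilon_r}(X_0)\chi_{z,3\epsilon_r}(X_r)\le C(\epsilon_r^{2d}+\epsilon_r^{-1}r^{-a}).$$
So $\nu(A)\le C\sum_rw_r<\infty$. By Lebesgue's differentiation theorem for locally finite measures, $\sup_{h\le1}h^{-d}\nu(B(x,h))<\infty$ for almost every $x$. ∎

*Proof of Lemma 2.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $L$, the last one possibly shorter. Let $Y_1,\dots,Y_k$ be the sums $S_I$ over the odd blocks. Put $T_j=Y_1+\dots+Y_j$ and $T=T_k$. The even blocks are treated in the same way, so it suffices to bound $\mathbb P(|T|\ge2y)$.

Let $T^*$ be a sum of independent variables with the laws of $Y_1,\dots,Y_k$. They are centred and bounded by $2L$, and their variances add up to at most $nv$. Bernstein's inequality gives
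$$\mathbb P(|T^*|>y)\le2\exp\Big(-\frac{y^2}{2nv+4Ly/3}\Big).\tag{7}$$
We compare $T$ with $T^*$ through
$$\Delta(t)=|\mathbb Ee^{\mathrm itT}-\mathbb Ee^{\mathrm itT^*}|=\Big|\mathbb E\prod_je^{\mathrm itY_j}-\prod_j\mathbb Ee^{\mathrm itY_j}\Big|.$$
Any product of distinct factors $e^{\mathrm itY_j}$ has modulus $1$ and is a $|t|/h$-Lipschitz function of the observations.

- **$\eta$-dependence.** Split the list of blocks into a left and a right half, and replace the expectation by the product of the two expectations. Repeat inside each half. After $\lceil\log_2k\rceil$ rounds all blocks are separated. By (3), splitting a group of $u$ observations costs at most $Cu|t|h^{-1}L^{-a}$, since the other factors have modulus at most $1$. The groups of one round are disjoint, so
$$\Delta(t)\le C\,n\log n\;|t|\,h^{-1}L^{-a}.$$

- **$\tilde\phi$-dependence.** Telescoping twice, with $T_0=0$,
$$\Delta(t)\le\sum_j\big|\mathrm{cov}(e^{\mathrm itT_{j-1}},e^{\mathrm itY_j})\big|\le\sum_{l<j}\big|\mathrm{cov}(e^{\mathrm itT_l}-e^{\mathrm itT_{l-1}},e^{\mathrm itY_j})\big|.$$
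The increment has modulus at most $|tY_l|$, and the blocks of $Y_l$ and $Y_j$ are at least $(j-l)L$ apart. Since $\sum_l\mathbb E|Y_l|\le Cnh^d$ and $a>1$, (4) gives
$$\Delta(t)\le C\sum_{l<j}\mathbb E|tY_l|\,\frac{L|t|}{h}\,\big((j-l)L\big)^{-a}\le C\,n\,t^2h^{d-1}L^{1-a}.$$

As $L\le y$, in both cases
$$\Delta(t/y)\le C(1+t^2)\,h^{d-\kappa}L^{-a-1}\,n\log n .\tag{8}$$
Fix a smooth function $\psi$ with $\mathbf 1_{[-1,1]}\le\psi\le\mathbf 1_{(-2,2)}$. Write $\psi(z)=\int e^{\mathrm itz}\hat\psi(t)\,dt$, where $\int(1+t^2)|\hat\psi(t)|\,dt<\infty$. Then
$$\mathbb P(|T|\ge2y)\le1-\mathbb E\psi(T/y)\le\mathbb P(|T^*|>y)+\int|\hat\psi(t)|\,\Delta(t/y)\,dt,$$
and (7) and (8) conclude the proof. ∎

For the uniform results, let $\Theta_n$ be an $h/n$-net of $B(0,M)$. When $h\ge1/n$ it can be chosen so that
$$|\Theta_n|\le Cn^{2d},\qquad\bar S\le\max_{x\in\Theta_n}|S(x)|+2.\tag{9}$$
We also have the trivial bound $\bar S\le2n$.

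*Proof of Lemma 3.* We combine a bisection in the manner of [Bil68, Section 12] with the squaring of tail probabilities of [HJ74]. We may assume $y\le2n$. For a finite set $\Theta$, put $N_I=\max_{x\in\Theta}|S_I(x)|$. Let $p(k,y)$ be the supremum of $\frac n{|I|}\mathbb P(N_I>y)$ over all nonempty $I$ and all $\Theta$ with at most $k$ points.

Halve $I$ repeatedly down to singletons. If $J$ is cut into $J'$ and $J''$, then $N_J\le N_{J'}+N_{J''}$. Follow at each step the half with the larger value of $N$. With $\Lambda=2+4\lceil\log_2n\rceil$, this shows that $N_I>\Lambda y$ forces $\min(N_{J'},N_{J''})>4y$ for some $J$.

Deleting the first $\lfloor y\rfloor$ indices of the right half $J''$ changes $N_{J''}$ by at most $2y$, and opens a gap larger than $y$. Applying (3) to the function $\min(1,(N/y-1)_+)$ on each side of the gap gives
$$\mathbb P\big(\min(N_{J'},N_{J''})>4y\big)\le\frac{|J'||J''|}{n^2}\,p(k,y)^2+C|J|h^{-1}y^{-a-1}.$$
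Now $\sum_J|J'||J''|\le|I|^2/2$ and $\sum_J|J|\le|I|\lceil\log_2n\rceil$. Hence
$$p(k,\Lambda y)\le\max\big(p(k,y)^2,\delta\big),\qquad\delta=Cn\log n\;h^{-1}y^{-a-1}.$$
If $\delta>n^{-2\varepsilon}$, the bound of the lemma exceeds $1$ for large $n$. So assume $\delta\le n^{-2\varepsilon}$.

Put $R=\lfloor n^{\varepsilon/2}\rfloor$ and $p_j=p(R^j,\Lambda^jy)$. Chebyshev's inequality gives $p_0\le n^{-2\varepsilon}$. The union bound $p(Rk,\cdot)\le R\,p(k,\cdot)$ gives $p_{j+1}\le\max(n^\varepsilon p_j^2,\delta)$. By induction, $p_j\le\max(n^{-(j+2)\varepsilon},\delta)$.

Since $\delta\ge(2n)^{-a-1}$, there is a $j$, independent of $n$ and $y$, such that $p_j\le\delta$ and $R^j\ge|\Theta_n|$ for large $n$. By (9), $\mathbb P(\bar S>\Lambda^jy+2)\le\delta$, which proves the lemma. ∎

### Proof of the theorems

*Proof of Theorem 1.* Geometric decay implies Riemannian decay for every $a$, so we only treat the latter. We may assume $1\le q<a+1$. Fix $\gamma<1$ with $\gamma(a+1)>q$, and put $\sigma=\sqrt{nh^d}\asymp h^{-\rho}$.

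By Lemma 1, Lemma 2 applies with $v=Ch^d$. For large $n$ and $z\ge1$, take $y=z\sigma$ and $L=\lfloor z^\gamma\sigma\rfloor$. This gives
$$\mathbb P(|S|\ge4z\sigma)\le4e^{-cz^{1-\gamma}}+C\,\big(h^{\rho(a-1)-\kappa}\log n\big)\,z^{-\gamma(a+1)}.$$
By (5), the factor in parentheses is bounded. Integrating against $z^{q-1}dz$ yields $\|S\|_q\le C\sigma$. Since $m\sigma/n\asymp h^\rho\asymp n^{-\rho/(2\rho+d)}$, (6) gives (2). ∎

*Proof of Theorem 2.* We may take $v=Ch^d\ell_n$, uniformly in $x$. In cases (i) and (ii) this is Lemma 1. Otherwise we sum the bounds $c_{i,r}\le C\min(h^d,h^{-1}e^{-\alpha r^b})$, using the first for $r\le C\ell_n$ and the second beyond.

Apply Lemma 2 with $y=A\sqrt{nv\log n}$ and $L=\lfloor\sqrt{nv/\log n}\rfloor$, where $A=4(2d+q+2)$. The exponential term is at most $4n^{-A/4}$. The other term is $O(n^{-A/4})$, because $L$ exceeds a positive power of $n$ and $a$ is arbitrary. By (9),
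$$\mathbb P(\bar S\ge4y+2)\le Cn^{-q-2}.$$
So $\bar S=O(y)$ almost surely by the Borel–Cantelli lemma, and in $\mathbb L^q$ because $\bar S\le2n$. Since $my/n\asymp h^\rho$, (6) concludes the proof. ∎

*Proof of Theorem 3.* Here $h\asymp n^{-\beta}$, and $v=Ch^d$ by Lemma 1. Since $\beta(2\rho+d)<1$, Lemma 3 applies to $y=zn^{1-\varepsilon}h^{d+\rho}$ for small $\varepsilon$ and all $z\ge1$. It gives
$$\mathbb P(\bar S>z\,nh^{d+\rho})\le C\,n^{\beta\Gamma-a+(a+4)\varepsilon}\,z^{-a-1}.$$
The condition $a>1+(d+1)/\rho$ means that $\Gamma<a(2\rho+d)$, so $\beta\Gamma<a$. For small $\varepsilon$, integration in $z$ gives $\bar S=O(nh^{d+\rho})$ in $\mathbb L^q$ for $q<a+1$. If $\beta\Gamma<a-1$, the bound at $z=1$ is summable in $n$ for small $\varepsilon$, so the same order holds almost surely. We conclude by (6). ∎
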